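# An Approximation Scheme for Call Admission Control with No Extra Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a link shared by any number of call types, each with its own bandwidth, arrival rate, holding rate and reward. The associated Markov decision process has exponentially many states. We give an algorithm that computes an admission policy whose average reward is at least $1-\epsilon$ times the optimum over all policies. The policy respects the capacity exactly and never interrupts a call, and no asymptotic regime is assumed. For $M$ call types and $L$-bit data, the running time is $M\exp(O(\epsilon^{-8}\log^4(L/\epsilon)))$. For fixed $\epsilon$, this is almost linear when the data are polynomially bounded in $M$, and quasi-polynomial for arbitrary binary data. The algorithm treats one group of time scales at a time. Faster groups promise to leave room for slower ones, and a convex compression of these promises keeps the errors from accumulating. We also show that, unless P = NP, the dependence on $1/\epsilon$ cannot be made polynomial, even for unary data.

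**Keywords:** Markov decision processes, call admission control, stochastic knapsack, approximation schemes.

## 1 Introduction

We study the problem of deciding which calls to admit to a link of fixed capacity, so as to maximize the average reward. This problem, also known as the stochastic knapsack [RT89], is a standard example of the curse of dimensionality. The state must record the number of active calls of every type, so dynamic programming takes time exponential in the number of types.

Marbach and Tsitsiklis [MT01, MT03] developed simulation-based gradient methods for such large problems, and used this one as their case study. They tune a family of randomized threshold policies. In [MT03] they prove that, when the bias of the updates is small, the gradient of the average reward is small infinitely often. On an instance with 286 link configurations, their policies come within about one percent of the optimum.

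That comparison was possible because the instance could be solved exactly. A small gradient does not bound the distance from the optimum, and the best policy need not be a threshold policy. This leaves open whether a nearly optimal policy can be found at all, when the state space is too large to enumerate. We show that it can. For every instance, we compute a policy with average reward

$$\lambda\ \ge\ (1-\epsilon)\lambda^*\qquad\text{in time}\qquad M\exp\big(O(\epsilon^{-8}\log^4(L/\epsilon))\big).$$

Here $\lambda^*$ is the optimal average reward *on the same link*, $M$ is the number of types, and $L$ is the number of bits per datum.

The exact capacity constraint is the main difficulty. One call of negligible bandwidth and value can block a call that needs the whole link. Bandwidths therefore cannot be rounded to a grid, and the last few calls of a nearly drained type cannot be ignored.

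We now comment on related work. When all bandwidths and all holding rates are equal, threshold policies are optimal [Mil69]. For heterogeneous calls, policies derived from a linear programming relaxation are nearly optimal when every call is small relative to the link [IS04, LR10]. For unit bandwidths, they earn at least half of the optimum at any capacity [LR10]. For a pricing version with unit bandwidths, Elmachtoub and Shi [ES23] obtain the ratio $15/19$. Bicriteria approximation schemes are known for matching queues [AAS25]. They are also known for a different stochastic knapsack, with random sizes and no departures, where the capacity is enlarged by a factor $1+\epsilon$ [BGK11]. We know of no published approximation scheme for the problem considered here.

Several of our tools are borrowed:

- grouping items by size, from bin packing [FL81, KK82];
- deleting periodically spaced bands [HM85];
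- tabulating the least capacity needed for a given reward [IK75];
- decomposition by time scale [Cou77];
- promised values as state variables [SS87].

Our reservoirs resemble the approximate counters of [Mor78], and the dyadic structure in Lemma 4 is related to quantile summaries [SBAS04]. The new ingredients are the tracking bound of Proposition 2, the use of a *convex* compression in the recursion, and the construction that turns the solution of the recursion into a feasible policy.

Section 2 states the model and the main result, and Section 3 simplifies the instance. Section 4 reduces the state space within each group of time scales, and Section 5 gives the recursion across groups. Section 6 constructs the policy. Section 7 proves the hardness result.

## 2 Formulation

A link has $B$ units of bandwidth. Calls of type $m\in\{1,\dots,M\}$ arrive as a Poisson process of rate $\alpha(m)$. An arriving call may be accepted only if $b(m)$ units are free. If accepted, it pays $c(m)$ and holds these units for an exponential time of rate $\beta(m)$. Rejected calls are lost, and accepted calls cannot be interrupted. All arrival processes and holding times are independent.

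**Assumption 1 (Data)** *The capacity and the bandwidths are positive integers, with $b(m)\le B$. The rates and rewards are positive rationals. The integers $M$ and $B$, and all numerators and denominators, are at most $2^L$, where $L\ge2$ is an integer.*

A policy may use the past, randomization, and exponential timers of its own. Its average reward is $\liminf_{t\to\infty}t^{-1}E[\text{reward up to time }t]$, starting from an empty link. The optimal value $\lambda^*$ is attained by a stationary policy that depends only on the numbers $s(m)$ of active calls [Put94].

We write $\Lambda$ for any quantity bounded by $\exp(O(\epsilon^{-8}\log^4(L/\epsilon)))$. All constants in $O(\cdot)$ are absolute. Our main result is the following.

**Proposition 1** *Let Assumption 1 (Data) hold, and let $0<\epsilon<1$. In time $M\Lambda$, a deterministic algorithm computes an estimate of $\lambda^*$ with relative error at most $\epsilon$, and a finite-state randomized policy with average reward at least $(1-\epsilon)\lambda^*$. Running the policy takes, on average, $\Lambda$ arithmetic operations and random draws per arriving call.*

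If $U=2^L$ denotes the bound on the data, then

$$\Lambda\le\exp\big(O(\epsilon^{-16})\big)\cdot\exp\big(O(\log^8L)\big)=f(\epsilon)\,U^{o(1)}.$$

For unary data, this is an efficient polynomial-time approximation scheme. The next example shows why a small change in the capacity is not harmless.

**Example 1** Let type 1 have bandwidth 1, with $\alpha(1)/\beta(1)=\sqrt B$ and $\alpha(1)c(1)=1$. Let type 2 have bandwidth $B$, with $\alpha(2)/\beta(2)=B$ and $\beta(2)c(2)=1$. Type 2 earns the fraction of time that it is present, and type 1 earns at most the remaining fraction. Thus $\lambda^*\le1$. If $\lceil2\sqrt B\rceil$ units are added and reserved for type 1, the reward tends to 2 as $B\to\infty$.

We define the *load*, the *offered reward* and the *reward rate* of a type by

$$\rho(m)=\alpha(m)/\beta(m),\qquad w(m)=\alpha(m)c(m),\qquad r(m)=\beta(m)c(m).$$

All Markov chains used to describe policies below are finite. Probabilities and expectations refer to the limit of the time-averaged distributions, which is stationary. The *drift* of a function at a state is the sum, over transitions, of the rate times the change in the function. Every drift has mean zero. In particular, if type $m$ is accepted with a state-dependent probability $x_m$, it earns $w(m)E[x_m]=r(m)E[s(m)]$.

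It suffices to prove Proposition 1 with errors $O(\epsilon)$. We may also assume that $1/\epsilon$ is an integer larger than a suitable absolute constant. We set

$$\gamma=1+\epsilon,\qquad n=(L/\epsilon)^5.$$

## 3 Background

### 3.1 Comparing Instances

Let $I$ and $I'$ be instances with the same capacity. We say that $I$ *dominates* $I'$ if the arrival streams of $I'$ can be obtained by randomly relabeling or discarding the arrivals of $I$, where type $m$ is relabeled as $m'$ only if

$$b(m)\le b'(m'),\qquad \beta(m)\ge\beta'(m'),\qquad c(m)\ge c'(m').$$

**Lemma 1**

*(a) If $I$ dominates $I'$, any policy for $I'$ can be run on $I$ without loss of reward.*

*(b) If each arrival rate and each holding rate is multiplied by its own factor in $[\theta,1]$, the optimal reward remains at least $\theta\lambda^*$.*

*(c) Deleting some types lowers $\lambda^*$ by at most what they earn under an optimal policy, and hence by at most their offered reward.*

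**Proof:** For (a), simulate $I'$ using the relabeled arrivals. When an actual call leaves, remove its simulated copy with probability $\beta'/\beta$. Otherwise, keep the copy for a further exponential time of rate $\beta'$. The copy has constant departure rate $\beta'$ and never leaves first. The actual occupancy therefore never exceeds the simulated one.

For (b), the new instance dominates the one in which all rates are multiplied by $\theta$. The latter is a time change of the original.

For (c), generate the deleted types artificially and follow the original policy. □

Splitting a type into identical types that share its arrival stream does not change $\lambda^*$, since each instance dominates the other.

### 3.2 Reducing the Number of Call Types

**Lemma 2** *In time $M(L/\epsilon)^{O(1)}$, we can compute an instance that is dominated by the given one and has optimal reward at least $(1-O(\epsilon))\lambda^*$. After a change in the unit of reward, $\lambda^*\ge\epsilon/2$ and the new instance has the following properties.*

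*(a) There are at most $n$ types, and each has $n^{-3}\le w(m)\le1$ and $\rho(m)\le B/\epsilon$.*

*(b) The holding rates lie in a geometric progression of ratio $\gamma$, and so do the rewards. Among types with the same holding rate and reward, all loads but at most one are distinct terms of such a progression.*

**Proof:** Round all rates and rewards down to powers of $\gamma$. By Lemma 1, this loses at most a factor $\gamma^2$. Call the types with a common holding rate and reward a *family*. There are $O(L^2/\epsilon^2)$ families.

*Grouping.* In each family, lay the loads end to end in order of increasing bandwidth. Cut them into pieces of load $\rho_0\gamma^i$, $i=0,1,\dots$, where $\rho_0=\epsilon2^{-8L}$. Replace each complete piece by one type, with the load of the piece and its largest bandwidth. Discard the final incomplete piece.

The old instance dominates the new one. Conversely, the new type $i$ has bandwidth no larger than any in piece $i+1$. The new instance therefore dominates the old one with the pieces numbered 0 deleted and the arrival rates divided by $\gamma$. The deleted pieces offer at most $2^{3L}\rho_0=\epsilon2^{-5L}$. Serving a single type, one call at a time, shows that $\lambda^*\ge w/(1+\rho)\ge2^{-5L}$. Thus grouping loses $O(\epsilon)\lambda^*$. It leaves $O((L/\epsilon)^4)\le n$ types.

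*Capping.* Let $N(m)=\lfloor B/b(m)\rfloor$. In each family, find the first type $m_0$, if any, with $\rho(m_0)>N(m_0)/\epsilon$. Write $N=N(m_0)$. Reduce the arrival rate of $m_0$ so that its load is $N/\epsilon$, and delete the later types of the family.

To bound the loss, follow the previous optimal policy, generating arrivals of $m_0$ and of the later types artificially. Each such call that is accepted opens a slot, which closes at the family's holding rate $\beta$. There are at most $N$ slots. An actual arrival of type $m_0$ takes a vacant slot if there is one, and that slot then closes when the call leaves. Slots are filled no more often than they are opened, so

$$(\beta N/\epsilon)\,P(\text{some slot is vacant})\le\beta E[\text{number of slots}].$$

The mean number of vacant slots is therefore at most $\epsilon$ times the mean number of slots. All types in a family have the same reward rate, so at most a fraction $\epsilon$ of the reward is lost.

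*Normalizing.* Now $\rho(m)\le N(m)/\epsilon$ for every type. Suppose that we accept only type $m$, whenever it fits, and let $z$ be its blocking probability. Then $\rho(m)(1-z)=E[s(m)]\ge N(m)z$, so $1-z\ge\epsilon/2$. Hence $\lambda^*\ge\epsilon w(m)/2$. Choose the unit of reward so that $\max_m w(m)=1$, and delete the types with $w(m)<n^{-3}$. This loses at most $n^{-2}\le2\epsilon\lambda^*$. □

From now on, an additive loss of $O(n^{-2})$ is a relative loss of $O(\epsilon)$.

### 3.3 Blocks of Time Scales

We fix the constants

$$\xi=n^{-12},\qquad R=\xi^{-1-16/\epsilon},\qquad A=n^5R,\qquad G=n^{13}A,\qquad \delta=G^{-2-1/\epsilon}.$$

Divide the holding rates into bands $[G^i,G^{i+1})$. Choose a residue modulo $1/\epsilon$, and delete all types whose band index has this residue. By Lemma 1(c), some choice loses at most a fraction $\epsilon$ of the optimal reward. The algorithm tries every choice.

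Fix one choice. Let $\bar I$ be the resulting instance and $\bar\lambda$ its optimal reward. The types between consecutive deleted bands form a *block*. Number the nonempty blocks $1,\dots,J$ from slowest to fastest, so that $J\le n$. Let $\beta_j$ be the smallest holding rate in block $j$, and put

$$\kappa_j=n^{-13}\beta_j.$$

Holding rates in block $j$ are at most $G^{1/\epsilon}\beta_j$. Those in earlier blocks are at most $\beta_j/G$.

## 4 Using Reservoirs to Reduce the State Space

In this section, we replace $\bar I$ by a model in which each block has at most $\Lambda$ states.

### 4.1 A Reduced Model

Call a type *brief* if $\rho(m)<n^{-7}$, *moderate* if $n^{-7}\le\rho(m)\le R$, and *massive* if $\rho(m)>R$.

A massive type behaves like a fluid, except that its last call leaves about $\ln\rho(m)/\beta(m)$ time units after admissions stop. We therefore record $\ln\rho(m)$ approximately. Let $a_0=16/\epsilon$ and

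$$a_{h+1}=\lfloor(1+\epsilon/4)a_h\rfloor-1\ \ge\ (1+\epsilon/8)a_h.$$

A massive type has *grade* $h$ if $\xi^{-a_h-1}<\rho(m)\le\xi^{-a_{h+1}-1}$. With $\eta=\xi^{a_h}$, we then have

$$\eta^{1+\epsilon/4}\le1/\rho(m)\le\xi\eta,\qquad \eta^{\epsilon/4}\le\xi^4. \tag{1}$$

There are $O(\epsilon^{-1}\log n)$ grades.

Consider the massive types with a given holding rate $\beta$ and a given grade. Lay their offered rewards end to end, in order of increasing $b(m)/r(m)$. Cut them into pieces of length $n^{-3}\gamma^i$, $i=0,1,\dots$, the last of which may be incomplete. There are $O(\epsilon^{-1}\log n)$ pieces. Let $w_{mi}$ be the part of $w(m)$ in piece $i$. With each piece we associate a *reservoir*, with coefficients

$$w_i=\sum_m w_{mi},\qquad u_i=\sum_m w_{mi}\,\frac{b(m)}{r(m)}.$$

Altogether there are at most $n^2$ reservoirs.

In the reduced model, transitions are driven by exponential clocks. A controlled transition is called a *gate*. When the clock of gate $e$ rings, the transition takes place with a probability $x_e$ chosen by the controller. The *size* $t(e)$ of the gate is the resulting increase in occupied bandwidth. A gate also earns $w(e)x_e$ per unit time. The model has three kinds of components.

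1. A moderate type has a count in $\{0,\dots,n^3R\}$ and occupies $b(m)$ times this count. The count falls by one at rate $\beta(m)$ times the count. Below the maximum, a gate with clock rate $\alpha(m)$ and $w(e)=w(m)$ raises it by one.

2. A reservoir has a content $y$, occupies $u_iy$, and earns $w_iy$ per unit time. The possible contents are $1,(1-\xi),(1-\xi)^2,\dots$, down to the first term that is at most $\xi\eta$, followed by $0$. A positive content moves down one step at rate $\beta/(\gamma\xi)$. If $y+\xi\le1$, a gate moves it to the least possible content $y^+\ge y+\xi$. This gate has clock rate $\beta/(\gamma(y^+-y))$ and $w(e)=0$.

3. A brief type has no state and occupies nothing. It has a gate with no clock, for which we set $t(e)=b(m)$ and $w(e)=w(m)$.

A reservoir belongs to the block of its types. We write $s_j$ for the state of block $j$, $b(s_j)$ for its occupied bandwidth, and $g(s_j)$ for the reward per unit time of its reservoirs. Gates at different states of a block are regarded as different gates. The total reward per unit time is at most $n$.

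**Lemma 3** *Each block has at most $\Lambda$ states, and there are at most $n^{16}$ distinct gate sizes. In every state, the clocks of blocks $1,\dots,j-1$ have total rate at most $\kappa_j$, and those of block $j$ have total rate at most $G^{1+1/\epsilon}\kappa_j$.*

**Proof:** Both $\log R$ and $\log G$ are $O(\epsilon^{-1}\log n)$. A block thus contains $O(\epsilon^{-3}\log n)$ holding rates.

A moderate type has $r(m)\in[n^{-3}/R,n^7]$ and $\rho(m)\in[n^{-7},R]$. By Lemma 2(b), there are $O(\epsilon^{-4}\log^2n)$ moderate types per holding rate. There are also $O(\epsilon^{-2}\log^2n)$ reservoirs per holding rate. Each reservoir has at most $n^{13}$ contents, because $1/(\xi\eta)\le B/\epsilon$. This gives the bound on the number of gate sizes. It also shows that the state of a component takes $O(\epsilon^{-1}\log n)$ bits, so that of a block takes $O(\epsilon^{-8}\log^4n)$ bits.

The components associated with holding rates at most $\beta$ have total clock rate at most $(2n^4R+2n^2/\xi)\beta\le A\beta$. The last two claims follow from Section 3.3. □

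### 4.2 A Bound on the Tracking Error

We will make reservoirs follow massive types, and later make massive types follow reservoirs. One result covers both directions.

Fix $\eta$ as in (1). Consider a finite Markov chain in which some transitions are designated as *resets*. A nonnegative function $Y$ of the state is a *level with rate $\beta$* if, at each state, the transitions other than resets satisfy the following conditions.

- Each increase of $Y$ is at most $2\xi$. The sum of rate times size over the increases is $\beta x$, where the *inflow* $x\in[0,1]$ may depend on the state.
- Each decrease of $Y$ is at most $\xi(Y+\eta)$. The sum of rate times size over the decreases lies between $\beta Y$ and $\beta(Y+\eta)$.

By (1), the number of calls of a massive type divided by its load is a level with rate $\beta(m)$. Its inflow is the acceptance probability. The content of a reservoir is a level with rate $\beta/\gamma$, and its inflow is the gate probability. In both cases, every positive value is at least $\eta^{1+\epsilon/4}$.

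Suppose that several levels have the same rate, and that no two of them change together except at resets. Then any combination of them with nonnegative weights of sum at most one is again a level.

**Proposition 2** *Let $Y$ be a level with rate $\beta$. Let $Z\le1$ be a level with rate $\gamma\beta$ and inflow $x$, whose positive values are at least $\eta^{1+\epsilon/4}$. Suppose that $Y$ and $Z$ change together only at resets, that resets set $Z$ to zero, and that their mean rate is at most $\xi\beta$. Suppose also that $x=0$ unless*

$$Z+2\xi\le(1-\epsilon)\min\{Y,1\}. \tag{2}$$

*Let $\varphi$ be the probability that (2) holds and $x<1-\epsilon$. Then*

$$P(Z>Y)=O(\xi/\epsilon^3), \tag{3}$$

$$E[x]\ \ge\ E[Z]\ \ge\ (1-\epsilon)E[\min\{Y,1\}]-O\big(\sqrt{\xi+\varphi}\big). \tag{4}$$

The proof is in Appendix A. The event in (3) allows no additive tolerance: it includes the case where $Y=0$ and $Z$ consists of a single call. Note also that (3) does not depend on $\varphi$.

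### 4.3 A Bound on the Loss in the Reduced Model

An *operation* of the reduced model is a finite Markov chain whose state determines the component states and the gate probabilities, and in which the components move one at a time at the rates of Section 4.1. Let $F=B-\sum_jb(s_j)$ be the free capacity. We call the operation *safe* if, at every state,

$$F\ge0,\qquad x_e\le(1-\epsilon)\,\mathbf 1\{F\ge t(e)\}\quad\text{for all gates }e. \tag{5}$$

**Proposition 3** *Some safe operation has mean reward at least $(1-O(\epsilon))\bar\lambda-O(n^{-2})$.*

**Proof:** Form a reference instance from $\bar I$. Multiply the arrival rates of brief and moderate types by $1-\epsilon$, and divide both rates of each massive type by $\gamma^2$. By Lemma 1(b), its optimal reward is at least $(1-\epsilon)^2\bar\lambda$. Run an optimal stationary policy on it. For a massive type $m$, let $Y_m$ be its number of reference calls divided by $\rho(m)$.

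We operate the reduced model alongside, starting empty. A gate whose size exceeds $F$ has probability zero. Subject to this, we use the following rules.

The gate of a brief or moderate type has probability $1-\epsilon$ if the reference policy would accept that type, and zero otherwise. For a moderate type, we couple the arrivals so that each counted call is a reference call and leaves with it.

For each holding rate and grade, the last reservoir stays empty. For every other reservoir $i$, define

$$Y^{(i)}=\frac1{\gamma w_i}\sum_m w_{m,i+1}Y_m.$$

The weights sum to at most one, so this is a level with rate $\beta/\gamma^2$. The gate of reservoir $i$ has probability $1-\epsilon$ if its content $y_i$ satisfies (2) with $Z=y_i$ and $Y=Y^{(i)}$, and zero otherwise.

This operation is safe by construction. The ordering by $b(m)/r(m)$ gives

$$u_iY^{(i)}\le\sum_m w_{m,i+1}\frac{b(m)}{r(m)}Y_m.$$

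Since $w(m)/r(m)=\rho(m)$, the right-hand sides add up to at most the bandwidth of the massive reference calls.

Suppose that $y_i\le Y^{(i)}$ for all $i$. Then the reduced model occupies no more than the reference link. This remains true after any reservoir increase permitted by (2). Hence no gate selected by the rules is closed for lack of capacity. By (3), the supposition fails with probability $O(n^2\xi/\epsilon^3)=O(n^{-9})$.

By Markov's inequality, a moderate count is at its maximum with probability at most $n^{-3}$. The brief and moderate types therefore earn their reference reward, up to a total loss of $O(n^{-2})$.

The number of reference calls of type $m$ is stochastically at most a Poisson variable with mean $\rho(m)$. For massive types this gives $E[(Y_m-1)^+]\le\rho(m)^{-1/2}\le\sqrt\xi$, and the same bound holds for $Y^{(i)}$. By (4), the reservoirs earn at least

$$(1-\epsilon)\sum_iw_iE[Y^{(i)}]-O(n^{-2})=\frac{1-\epsilon}{\gamma}\sum_{m\text{ massive}}(w(m)-w_{m0})E[Y_m]-O(n^{-2}).$$

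Finally, $E[Y_m]\le1$, $\sum_mw_{m0}\le n^{-2}$, and the reference reward of type $m$ is at most $w(m)E[Y_m]$. □

## 5 Using Promises to Separate the Time Scales

The product of the block state spaces is still too large. A slow block, however, needs only two pieces of information about the faster ones: what they earn, and how often they leave room for each gate size. We pass this information from block to block in compressed form.

### 5.1 A Convex Compression

List the gate sizes as $t_1<\dots<t_K$, adding positive numbers so that $K=2^k\ge2$. By Lemma 3, we can take $k=O(\log n)$. For a vector $q\in[0,1]^K$, we write $q(e)$ for the coordinate corresponding to $t(e)$.

The probabilities of having room for $t_1,\dots,t_K$ form a nonincreasing vector. Rounding its entries to powers of $\gamma$ would lose a factor $\gamma$ at every block. We use instead a compression that is convex, so that by Jensen's inequality its loss is incurred only once.

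Let $\operatorname{ord}(l)$ be the exponent of 2 in the integer $l$, and define

$$\theta_l=(1-\epsilon/k)^{k-\operatorname{ord}(l)},\qquad \Phi(q)_i=\max_{i\le l\le K}(\theta_lq_l-\delta)^+.$$

A *drop* of a vector is an index $i<K$ at which its entry exceeds the next one.

**Lemma 4** *Each coordinate of $\Phi$ is convex. If $q\in[0,1]^K$ is nonincreasing, then so is $\Phi(q)$, and*

$$(1-\epsilon)q_i-\delta\le\Phi(q)_i\le q_i.$$

*Moreover, $\Phi(q)$ has at most $k_0=k\big(1+(k/\epsilon)\ln(1/\delta)\big)$ drops.*

**Proof:** Each coordinate is a maximum of affine functions, and $1-\epsilon\le\theta_l\le1$. This proves everything except the last claim.

Let $i$ be a drop of $\Phi(q)$, and put $l=i+2^{\operatorname{ord}(i)}\le K$. Then $\theta_iq_i>\delta$ and $\theta_iq_i>\theta_lq_l$. Since $\operatorname{ord}(l)>\operatorname{ord}(i)$, we obtain

$$q_i>\delta,\qquad q_l<(1-\epsilon/k)q_i.$$

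Any later index of the same order as $i$ exceeds $l$. Along the drops of a given order, the entries of $q$ therefore shrink by a factor $1-\epsilon/k$ each time, while staying above $\delta$. There are $k$ possible orders. □

A *promise* is a pair $p=(v,q)$, where $v\in[0,n]$, the vector $q\in[0,1]^K$ is nonincreasing with at most $k_0$ drops, and all entries are multiples of $\delta$. It represents a commitment to earn at least $v$, and to leave $t_i$ units free with probability at least $q_i$. Since $\ln(1/\delta)=O(\epsilon^{-2}\log n)$, the number of promises is $\exp(O(\epsilon^{-5}\log^4n))\le\Lambda$.

### 5.2 An Algorithm that Treats One Block at a Time

We define recursively a capacity $C_j(p)$ that suffices for blocks $j,\dots,J$ to keep the promise $p=(v,q)$. If $v>0$, let $C_{J+1}(p)=\infty$. If $v=0$, let

$$C_{J+1}(p)=\max\big(\{0\}\cup\{t_i:q_i>0\}\big).$$

For $j\le J$, a *plan for $p$* has two parts. The first is a probability distribution $\mu(s,p')$, where $s$ is a state of block $j$ and $p'=(v',q')$ is a promise demanded of the faster blocks. The second consists of numbers $\mu_e(p')$, for each gate $e$ at each state $s$, with

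$$0\le\mu_e(p')\le\mu(s,p')\,q'(e). \tag{6}$$

The flow along an uncontrolled transition out of $s$ is its rate times $\sum_{p'}\mu(s,p')$. The flow along a gate $e$ is its clock rate times $\sum_{p'}\mu_e(p')$. Let $\operatorname{In}(s)$ and $\operatorname{Out}(s)$ be the total flows into and out of $s$. We require

$$\sum_{s,p'}\mu(s,p')\,q'\ge q, \tag{7}$$

$$\sum_{s,p'}\mu(s,p')\,\big(g(s)+v'\big)+\sum_{e,p'}w(e)\mu_e(p')\ge v, \tag{8}$$

$$\sum_s|\operatorname{In}(s)-\operatorname{Out}(s)|\le4\kappa_j. \tag{9}$$

Let $C_j(p)$ be the least finite $C$ for which some plan is supported on pairs with

$$b(s)+C_{j+1}(p')\le C. \tag{10}$$

If there is no such $C$, let $C_j(p)=\infty$.

For fixed $C$, the existence of a plan is a linear program of bit size $\Lambda$. Only the values of the left-hand side of (10) need to be tried for $C$. Thus all the numbers $C_j(p)$, with a plan attaining each finite one, can be computed in time $\Lambda$. The algorithm returns a promise $p^*=(v^*,q^*)$ that maximizes $v$ subject to $C_1(p)\le B$.

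### 5.3 A Bound on the Computed Value

**Proposition 4** *We have $v^*\ge(1-O(\epsilon))\bar\lambda-O(n^{-2})$.*

**Proof:** Take the operation of Proposition 3. Conditionally on $(s_1,\dots,s_{j-1})$, let $V_j$ be the mean reward of blocks $j,\dots,J$, and let $Q_j$ be the vector of probabilities of the events $\{F\ge t_i\}$.

Write $[z]=\max\{0,\delta\lfloor z/\delta\rfloor\}$, applied coordinatewise, and put $d_j=J+1-j$. By Lemma 4,

$$p_j=(v_j,q_j)=\Big([V_j-3n^2d_j\delta],\ [\Phi(Q_j)-d_j\delta]\Big)$$

is a promise. It is a function of $(s_1,\dots,s_{j-1})$. We show by downward induction that

$$C_j(p_j)\le B-\sum_{i<j}b(s_i). \tag{11}$$

For $j=J+1$, we have $v_j=0$, and the $i$th entry of $q_j$ vanishes unless $F\ge t_i$. Since $F\ge0$, (11) holds.

Let $j\le J$, and condition on a value $\sigma$ of $(s_1,\dots,s_{j-1})$ that has positive probability. Let $\mu$ be the conditional distribution of $(s_j,p_{j+1})$. By induction, (10) holds with $C$ equal to the right-hand side of (11).

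For a gate $e$ at $s_j$, let $X_e=E[x_e\mid\sigma,s_j]$, and set

$$\mu_e(p_{j+1})=\mu(s_j,p_{j+1})\min\{X_e,\,q_{j+1}(e)\}.$$

All other $\mu_e(p')$ are zero, so (6) holds. By (5) and Lemma 4,

$$q_{j+1}(e)\ge(1-\epsilon)Q_{j+1}(e)-(d_{j+1}+2)\delta\ge X_e-2n\delta. \tag{12}$$

Taking the minimum therefore lowers each gate probability by at most $2n\delta$.

*Condition (7).* We have $E[Q_{j+1}\mid\sigma]=Q_j$. By convexity,

$$E[q_{j+1}\mid\sigma]\ge E[\Phi(Q_{j+1})\mid\sigma]-d_j\delta\ge\Phi(Q_j)-d_j\delta.$$

The left-hand side is also nonnegative, so it is at least $q_j$.

*Condition (8).* By (12), lowering the gate probabilities costs at most $2n^2\delta$. The left-hand side of (8) is thus at least

$$V_j-3n^2d_{j+1}\delta-\delta-2n^2\delta\ge V_j-3n^2d_j\delta.$$

It is also nonnegative, so it is at least $v_j$.

*Condition (9).* First compute the flows with the probabilities $X_e$. Stationarity of the event $\{(s_1,\dots,s_j)=(\sigma,s)\}$ shows that the imbalance at $s$ is offset by transitions of the slower blocks. By Lemma 3, these transitions carry a total flow of at most $\kappa_jP(\sigma)$ out of $\sigma$. By stationarity, they carry the same total flow into $\sigma$. After division by $P(\sigma)$, the absolute imbalances therefore sum to at most $2\kappa_j$.

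By (12) and Lemma 3, lowering the gate probabilities changes the flows by a total of at most

$$2n\delta\,G^{1+1/\epsilon}\kappa_j\le\kappa_j.$$

This adds at most $2\kappa_j$ to the sum, which proves (9) and completes the induction.

For $j=1$, we obtain $C_1(p_1)\le B$. Hence $v^*\ge v_1\ge V_1-O(n^{-2})$, and the result follows from Proposition 3. □

## 6 Constructing the Admission Policy

The plans treat the faster blocks as being in steady state, and they balance the flows only approximately. We first construct a simulated chain for which both properties hold exactly. We then let the actual link follow this chain.

### 6.1 A Chain that Keeps Its Promise

For each $j$ and $p$ with $C_j(p)<\infty$, we define a chain $\mathcal X_j(p)$ and a distribution $\pi_{j,p}$. For $j=J+1$, the chain has one state, whose *room* is $\ell=C_{J+1}(p)$.

For $j\le J$, take the stored plan. A state is a triple $(s,p',\omega)$, where $\mu(s,p')>0$ and $\omega$ is a state of $\mathcal X_{j+1}(p')$. Its room is that of $\omega$. We set

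$$\pi_{j,p}(s,p',\omega)=\mu(s,p')\,\pi_{j+1,p'}(\omega).$$

A gate $e$ at $s$ has probability

$$x_e=\frac{\mu_e(p')}{\mu(s,p')}\cdot\frac{\mathbf 1\{\ell\ge t(e)\}}{\pi_{j+1,p'}(\ell\ge t(e))}, \tag{13}$$

with $0/0=0$.

Between rings of the clocks of block $j$, the pair $(s,p')$ is fixed and $\omega$ evolves as $\mathcal X_{j+1}(p')$. When a clock of block $j$ rings, we take three steps.

1. Make the corresponding move of $s$. For a gate, do so with probability (13).
2. If a move leads to a state $s'$ with $\operatorname{In}(s')>\operatorname{Out}(s')$, *redirect* it with probability $1-\operatorname{Out}(s')/\operatorname{In}(s')$. The new destination is drawn with probabilities proportional to $(\operatorname{Out}-\operatorname{In})^+$.
3. Whether or not $s$ has moved, draw a fresh pair $(p',\omega)$ from $\pi_{j,p}$, conditionally on the current $s$.

**Lemma 5** *The chain $\mathcal X_j(p)$ is well defined and has stationary distribution $\pi_{j,p}$. At every state,*

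$$\sum_{i\ge j}b(s_i)+\ell\le C_j(p). \tag{14}$$

*If $p=(v,q)$, then under $\pi_{j,p}$ the mean reward is at least $v$, and $P(\ell\ge t_i)\ge q_i$ for all $i$. For each block $h\ge j$, redirections have mean rate at most $2\kappa_h$.*

**Proof:** The case $j=J+1$ is immediate. Assume the result for $j+1$.

By (6) and the induction hypothesis, (13) lies in $[0,1]$, and its mean given $(s,p')$ is $\mu_e(p')/\mu(s,p')$. Under $\pi_{j,p}$, the flows in Step 1 are therefore those of the plan.

The total excess of In over Out equals the total deficit. Step 2 thus makes the inflow equal to the outflow at every $s$. In particular, a state of probability zero is never entered. By (9), the redirected flow is at most $2\kappa_j$.

Let $\nu(s)$ be the total clock rate of block $j$ at $s$, and let $\mu(s)$ be the marginal probability of $s$. Rings remove probability from $(s,p',\omega)$ at rate $\nu(s)\pi_{j,p}(s,p',\omega)$. By the balance just shown, rings that end at $s$, including those with no move, occur at rate $\nu(s)\mu(s)$. Step 3 distributes this flow according to $\pi_{j,p}(\cdot\mid s)$, which restores exactly what was removed. The motion of $\omega$ preserves $\pi_{j+1,p'}$ by induction. Hence $\pi_{j,p}$ is stationary.

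The remaining claims follow from (7), (8), (10) and the induction hypothesis. □

### 6.2 A Policy that Follows the Chain

The policy for $\bar I$ runs $\mathcal X_1(p^*)$, started from its stationary distribution. We say that block $j$ *restarts* when a clock of a slower block rings, or when a move of block $j$ is redirected. By Lemmas 3 and 5, restarts of block $j$ have mean rate at most $3\kappa_j$.

When a block restarts, all actual calls of its types become *orphans*, including any call admitted at that instant. Orphans remain on the link until they finish, but the simulation no longer accounts for them. A call that does not fit on the actual link is always rejected. Subject to this, the rules are as follows.

*Moderate types.* The actual arrivals serve as the clock of the gate. When the gate's move is made, we accept the actual call and tie it to the new simulated call. Tied calls leave together. Simulated calls without an actual partner use timers of rate $\beta(m)$, and a restart cuts all ties in the block. The simulation therefore has the law of Section 6.1, whatever happens on the actual link.

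*Brief types.* An arrival is accepted with the current probability of its gate. It becomes an orphan at once.

*Massive types.* Let $Z_m$ be the number of type $m$ calls that are not orphans, divided by $\rho(m)$. Define

$$Y_m=\sum_i\frac{w_{mi}}{w(m)}\,y_i\le1,$$

where the $y_i$ are the simulated reservoir contents. An arrival is accepted with probability $1-\epsilon$ if $(Y_m,Z_m)$ satisfies (2), and is rejected otherwise.

**Proposition 5** *This policy has average reward at least $(1-\epsilon)v^*-O(n^{-2})$.*

**Proof:** The simulation and the link together form a finite Markov chain. For a massive type in block $j$, the functions $Y_m$ and $Z_m$ are levels with rates $\beta(m)/\gamma$ and $\beta(m)$, where the resets are the restarts of block $j$. Since $3\kappa_j\le\xi\beta(m)/\gamma$, Proposition 2 applies.

Call a state *bad* if an orphan is present, or if $Z_m>Y_m$ for some massive type. We bound the three ways in which this can happen.

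- A brief call is present with probability at most $\sum_{m\text{ brief}}\rho(m)\le n^{-6}$.
- A restart of block $j$ creates at most $B$ orphans. The expected time until all of them have left is at most $(1+\ln B)/\beta_j\le2L/\beta_j$. Such orphans are present for a fraction of time at most $\sum_j6L\kappa_j/\beta_j=O(n^{-11})$.
- By (3), some $Z_m$ exceeds $Y_m$ with probability $O(n\xi/\epsilon^3)$.

Thus $P(\text{bad})=O(n^{-6})$.

The definitions give

$$\sum_{m\text{ massive}}b(m)\rho(m)Y_m=\sum_iu_iy_i,\qquad \sum_{m\text{ massive}}w(m)Y_m=\sum_iw_iy_i. \tag{15}$$

Consider a state that is not bad. By (15), the actual occupancy is at most the simulated one, which is at most $B-\ell$ by (14). A brief or moderate call selected by the rules fits, because (13) requires $b(m)\le\ell$. A selected massive call also fits, because (2) implies $Z_m+1/\rho(m)\le Y_m$.

The brief and moderate types therefore earn their simulated reward, less at most $nP(\text{bad})$. For massive types, (4) holds with $\varphi\le P(\text{bad})$. They earn at least

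$$\sum_{m\text{ massive}}w(m)\Big((1-\epsilon)E[Y_m]-O(n^{-3})\Big).$$

By (15), this is at least $1-\epsilon$ times the reservoir reward, less $O(n^{-2})$. By Lemma 5, the total simulated reward is at least $v^*$. □

### 6.3 Proof of Proposition 1

Apply Lemma 2, run the algorithm of Section 5.2 for each residue in Section 3.3, and keep the largest $v^*$. By Proposition 4, $v^*\ge(1-O(\epsilon))\lambda^*$.

By Proposition 5 and Lemma 1(a), we obtain a policy for the original instance with reward at least $(1-\epsilon)v^*-O(n^{-2})$. This is at least $(1-O(\epsilon))\lambda^*$. It is also at most $\lambda^*$, so $v^*$ estimates $\lambda^*$ with relative error $O(\epsilon)$.

The preprocessing takes time $M\Lambda$, and the recursion takes time $\Lambda$. The denominators in (13) are computed by one backward pass through the plans. They have $\Lambda$ bits, since the product of all denominators in the stored plans is a common denominator.

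The states of $\mathcal X_1(p^*)$ are never enumerated. A state is sampled by at most $J$ draws from stored plans. Every type that is not brief has $\beta(m)\le n^7\alpha(m)$, so the simulation has on average at most $An^7$ rings per arriving call. This gives the bound on the work per call. □

## 7 Limits on the Dependence on the Accuracy

The deterministic knapsack problem can be approximated in time polynomial in the input size and $1/\epsilon$ [IK75]. This is not so for admission control.

**Proposition 6** *Unless P = NP, no deterministic algorithm estimates $\lambda^*$ with relative error $\epsilon$ in time polynomial in $2^L$ and $1/\epsilon$.*

**Proof:** The notation in this proof is local to it. We reduce from the problem of deciding whether a graph on $\{1,\dots,N\}$ has a clique of size $k$, where $2\le k\le N$. Put

$$a_u=u+2Nu^2,\qquad T=4N^4,\qquad D=(4kN+k)^2.$$

The sum $a_u+a_{u'}$ determines $u+u'$ and $u^2+u'^2$, and hence the pair $\{u,u'\}$. A sum of at most $k$ of the $a_u$ is at most $3N^4<T$. Call a pair *forbidden* if its members are equal or nonadjacent. Define a penalty $\chi$ on the nonnegative integers by $\chi(0)=0$, $\chi(2T+a_u+a_{u'})=D$ for forbidden pairs, and $\chi=1$ elsewhere.

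For each integer $S\in[0,3N^4]$, take a link of capacity $B=kT+S$ with two kinds of types.

- Each vertex $u$ gives a type with bandwidth $T+a_u$, arrival rate $4k$, holding rate 1, and reward $D(T+a_u)$.
- Each $z\in\{1,\dots,B\}$ gives a *probe* type with bandwidth $z$, arrival rate 1, and reward $D+\chi(z-1)-\chi(z)>0$. Its holding rate is $8BW$, where $W$ is the total offered reward of all types.

All data are polynomially bounded in $N$. Let $F$ be the capacity not used by vertex calls. Vertex calls earn $DE[B-F]$, and probes earn at most $E[DF-\chi(F)]$. Every stationary policy therefore earns at most $DB-E[\chi(F)]$.

Suppose that a $k$-clique exists, and let $S$ be the sum of its numbers $a_u$. Simulate the policy that accepts a call of a clique vertex whenever no call of that type is present. Accept these calls, and the probes with $z\le F$ in the simulation, whenever they actually fit. In the simulation, $\chi(F)\ne D$ always, and $P(F\ne0)\le k/(4k+1)<1/4$. A selected call can fail to fit only if a probe is present, which has probability at most $1/(8W)$. Hence $\lambda^*\ge DB-3/8$.

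Suppose now that no $k$-clique exists, and fix $S$ and a stationary policy. When $F=0$, exactly $k$ vertex calls are present, and two of them form a forbidden pair. Let $\mathcal A$ be the event that $F=T+a_u$ for some $u$, and that a call forming a forbidden pair with $u$ is present. Vertex arrivals and departures have total rate at most $\sqrt D$. Balancing the flows across $\mathcal A$ and across $\{\chi(F)=D\}$ gives

$$P(F=0)\le\sqrt D\,P(\mathcal A)\le D\,P(\chi(F)=D)\le E[\chi(F)].$$

Also $P(F\ne0)\le E[\chi(F)]$. Thus $E[\chi(F)]\ge1/2$, and $\lambda^*\le DB-1/2$.

Estimates with $\epsilon=1/(20DB)$, for all $S$, distinguish the two cases. □

## 8 Conclusions

Admission control on a single link can be solved to within any fixed fraction of the optimum, without enumerating its states and without adding capacity. For unary data, there is an efficient approximation scheme and, unless P = NP, no fully polynomial one.

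The algorithm uses the model parameters, and its constants are far too large for it to compete in practice with the gradient methods of [MT03]. For unrestricted binary data our bound is quasi-polynomial, and we do not know whether it can be made polynomial. The argument also uses the linear order of the bandwidths, so networks of several links with exact capacities remain open.

## A Proof of Proposition 2

We use three Lyapunov functions. The first shows that $Z$ keeps up with $Y$. The second shows that $Z$ stays below $Y$ when $Y$ is not too small. The third shows that $Z$ has vanished by the time $Y$ is very small.

Let $\bar Y=Y+\eta$ and $\psi(z)=(z^+)^2$. We will use

$$\psi(z+h)\le\psi(z)+2z^+h+h^2. \tag{16}$$

Recall that $\eta\le\xi$, and that $\xi/\epsilon$ is smaller than any absolute constant that we need.

**Step (1): Proof of (4).** The drift of $Z$ is at most $\gamma\beta(x-Z)$, so $E[x]\ge E[Z]$.

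Let $\hat Y=\min\{Y,1\}$ and $X=(1-\epsilon)\hat Y-Z-2\xi$. For the moment, leave resets aside. The drift of $\hat Y$ is at most $\beta(1-\hat Y)$, as is seen by treating $Y<1$ and $Y\ge1$ separately.

If $X>0$, then (2) holds. If in addition $x\ge1-\epsilon$, the drift of $Z$ is at least

$$\gamma\beta(1-\epsilon-Z-\eta)\ge\beta(1-\epsilon-Z-\eta).$$

The drift of $X$ is then at most $\beta(-X-2\xi+\eta)\le-\beta X$. If $X>0$ and $x<1-\epsilon$, this bound increases by at most $2\beta$.

A decrease of $Y$ can change $\hat Y$ only if $\bar Y\le2$. Since $Z\le1$, the sum of rate times squared change in $X$ is $O(\xi\beta)$. A reset increases $\psi(X)$ by at most one, and resets have mean rate at most $\xi\beta$. Applying (16) and averaging the drift of $\psi(X)$, we obtain

$$0\le-2\beta E[(X^+)^2]+4\beta\varphi+O(\xi\beta).$$

Hence $E[X^+]=O(\sqrt{\xi+\varphi})$, which gives (4).

**Step (2): The ratio $T=Z/\bar Y$.** Let $D=(T-1+\epsilon)^+$, so that $D\le T\le D+1$. Resets and increases of $Y$ do not increase $D$. By (2), we have $D=0$ after any increase of $Z$. Only the decreases remain to be considered.

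A decrease of $Y$ raises $T$ by at most $2\xi T$. Together, these decreases contribute at most $\beta T/(1-\xi)$ to the drift of $T$. A decrease of $Z$ lowers $T$ by at most $\xi(T+1)$. Together, these contribute between $-\gamma\beta(T+1)$ and $-\gamma\beta T$.

The net contribution is at most $-\epsilon\beta T/2$, and the sum of rate times squared change is at most $6\xi\beta(T+1)^2$. By (16),

$$0\le-\epsilon E[D^2]+6\xi E[(D+2)^2].$$

Thus $E[D^2]=O(\xi/\epsilon)$, and

$$P(T>1-\epsilon/2)=O(\xi/\epsilon^3). \tag{17}$$

**Step (3): The function $H=Z/\bar Y^{1+\epsilon/2}$.** Resets and increases of $Y$ do not increase $H$. Increases of $Z$ occur only when $\bar Y\ge2\xi$, so they contribute at most $\beta/\xi^2$ to its drift. Decreases of $Z$ contribute at most $-\gamma\beta H$.

A decrease of $Y$ by $z\bar Y$, where $z\le\xi$, multiplies $H$ by

$$(1-z)^{-1-\epsilon/2}\le1+(1+\epsilon/2)(1-\xi)^{-3}z\le1+(1+3\epsilon/4)z.$$

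The sum of rate times $z$ over these decreases is at most $\beta$. The drift of $H$ is therefore at most $\beta/\xi^2-\epsilon\beta H/4$, and

$$E[H]\le\frac4{\epsilon\xi^2}. \tag{18}$$

Finally, suppose that $Z>Y$ and $T\le1-\epsilon/2$. Then $\bar Y-\eta<(1-\epsilon/2)\bar Y$, so $\bar Y<2\eta/\epsilon$. Also $Z>0$, so $Z\ge\eta^{1+\epsilon/4}$. Using (1),

$$H\ge\frac{\epsilon^2}{4}\,\eta^{-\epsilon/4}\ge\frac{\epsilon^2}{4\xi^4}.$$

By (18) and Markov's inequality, this event has probability at most $16\xi^2/\epsilon^3$. Together with (17), this proves (3). □
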